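\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A necessary and sufficient condition for stopping an abstract
evolution system through a scalar actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear evolution equation in a Hilbert space (the plant) is driven by
the output of a second linear system (the actuator), which starts at rest
and has a nonzero scalar transfer function $K$. We determine exactly when
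every state of the plant can be steered to zero in some finite time and
kept there during an interval of positive length. The plant must be
null-controllable and, after an exponential rescaling, every point
$\lambda$ of the left half-plane must pass a test: either the resolvent at
$\lambda$, or $1/K$ somewhere near the mirror point $-\bar\lambda$, is at
most exponentially large in $|\re\lambda|$. No analyticity, basis property
or relative degree is assumed. If $K$ is a delay times a slowly varying
zero-free function, the plant can then be kept at zero forever. If moreover
the plant is normal and null-controllable in every positive time, we
compute the minimal time. A damped Schr\"odinger equation driven by a heat
equation is treated as an example.
\end{abstract}

\noindent\textbf{Keywords:} series connection, null-controllability,
minimal time, Beurling--Malliavin theorem.

\section{Introduction and problem statement}

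A control usually reaches a distributed process through a device with
dynamics of its own, and this device may be unable to produce the signals
that the process needs. Shklyar \cite{S} studied this situation for the
series connection
\begin{align}
\dot x_1(t)&=A_1x_1(t)+B_1v(t),\qquad x_1(0)=x_1^0,\label{plant}\\
v(t)&=(x_2(t),c),\label{link}\\
\dot x_2(t)&=A_2x_2(t)+b_2u(t),\qquad x_2(0)=x_2^0,\label{act}
\end{align}
where $A_1,A_2$ generate $C_0$-semigroups in Hilbert spaces $X_1,X_2$. We
call (\ref{plant}) the \emph{plant} and (\ref{link})--(\ref{act}) the
\emph{actuator}. The aim is to bring $x_1$ to zero and switch $v$ off, so
that the plant stays in equilibrium. Nothing is required of $x_2$. For
plants with a Riesz basis of eigenvectors, \cite{S} gives sufficient
conditions for $x_1$ to vanish at a given instant. They need smoothness of
$c$ or $b_2$. The controls are square integrable in the regular case
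$(b_2,c)\ne0$, and are distributions in the singular case $(b_2,c)=0$.

Later work has mostly treated particular equations. Wave--heat cascades are
analysed by spectral methods in \cite{LPT}, and control of part of a
parabolic system in \cite{ACD}. The outputs of a heated rod are
characterized in \cite{DL}. The paper \cite{DLM} develops an abstract theory
of well-posedness and stabilization for cascades, and shows that a string
driven by such a rod is not null-controllable. We know of no earlier
necessary and sufficient condition for a general plant and a general
actuator.

The purpose of this paper is to give one. Theorem \ref{main} covers every
$C_0$-semigroup with an admissible control operator, and every actuator with
a nonzero scalar transfer function $K$ that starts at rest. It decides
whether the plant can be held at zero on some interval $[T,H]$ with $T<H$.
The obstruction is not a cancellation of poles and zeros. It is smallness of
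$K$ on whole discs around the \emph{mirror images} of the points where the
resolvent of $A_1$ is large. For a scalar force only the spectrum of $A_1$
has to be tested (Theorem \ref{scalar}).

In this generality $H=\infty$ can be impossible (Section \ref{never}). It is
possible for a class of actuators that we call tame. For these, and for
normal plants, Theorem \ref{tame} bounds the minimal time from both sides.
The bounds agree if the plant alone is null-controllable in every positive
time. For a scalar force and an actuator of finite relative degree, Theorem
\ref{degree} characterizes the property considered in \cite{S}, in some
finite time and for all initial states of both systems. It shows that
distributions are not needed in the singular case if more time is allowed.

Our condition is a localized form of Ehrenpreis's notion of a slowly
decreasing function \cite{E}. The proof uses the $\bar\partial$ method of
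division of H\"ormander \cite{H67} and Skoda \cite{Sk}. Its main step is the
construction of a weight with lower bounds at infinitely many points at once
(Lemma \ref{weight}). This rests on the Beurling--Malliavin theorem and on
an estimate akin to Beurling's minimum principle \cite{B}.

\section{Basic assumptions and definitions}

We write $z=\xi+i\eta$, $\xi_-=\max(-\xi,0)$ and $\C_+=\{\xi>0\}$. Area
measure is $dA$, and $\hat f(z)=\int_0^\infty e^{-zt}f(t)\,dt$. Functions of
time are extended by zero. Subharmonic functions are not identically
$-\infty$.

\begin{enumerate}
\item $X_1$ and the input space $U$ are nonzero separable complex Hilbert
spaces. The operator $A_1$ generates a $C_0$-semigroup $S(t)$, and
$R(\lambda)=(\lambda-A_1)^{-1}$. The control operator $B_1$ is injective and
admissible \cite{TW}, so that
$\Phi_tv=\int_0^tS(t-r)B_1v(r)\,dr$ is bounded from $L^2(0,t;U)$ to $X_1$.
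The case $U=\C$ is that of a \emph{scalar force}.

\item Unless stated otherwise the actuator starts at rest. Then $v=\K u$,
where $\K$ is the causal operator on $L^2_{\rm loc}[0,\infty)$ given by
$\hat v=K\hat u$. We assume only that $K\not\equiv0$ is a scalar function,
holomorphic and bounded in some right half-plane. For
(\ref{link})--(\ref{act}) it is $((z-A_2)^{-1}b_2,c)$. On vector-valued
functions $\K$ acts coordinatewise.

\item Multiplying all signals by $e^{-\omega t}$, and $u$ by a constant,
changes none of the control properties below. We therefore assume that
\begin{equation}\label{norm}
\|S(t)\|\le Me^{-3t},\qquad K\text{ is holomorphic and }|K|\le1\text{ in }\C_+ .
\end{equation}
Admissibility then gives $\sup_\eta\|R(i\eta)B_1\|<\infty$.
\end{enumerate}

\begin{definition}
The plant is \emph{null-controllable} if
$S(T)X_1\subset\operatorname{Ran}\Phi_T$ for some $T>0$. The infimum of these
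$T$ is denoted by $T_1$, with $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}
Let $0<T<H\le\infty$. The plant \emph{can be stopped on $[T,H)$} if for every
$x_1^0$ there is $u\in L^2_{\rm loc}([0,\infty);U)$ such that $v=\K u$ gives
$x_1(t)=0$ for $T\le t<H$.
\end{definition}

\begin{definition}
The \emph{attenuation} of the actuator at $z\in\C_+$ is
\[
\ell(z)=-\frac1\xi\,\log\max_{|z'-z|\le\xi/2}|K(z')| .
\]
The \emph{mirror test} holds if there is $\kappa>0$ such that every $\lambda$
with $\re\lambda\le-1$ satisfies
\begin{equation}\label{test}
\ell(-\bar\lambda)\le\kappa\qquad\text{or}\qquad
\|R(\lambda)\|\le e^{\kappa|\re\lambda|}.
\end{equation}
Here $\|R(\lambda)\|=\infty$ on the spectrum $\sigma(A_1)$.
\end{definition}

\begin{remark}\label{initial}
Suppose that from every $x_2^0$ some control makes $v=0$ on $(T_2,\infty)$.
This is so if the actuator is null-controllable in time $T_2$. Apply that
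control, and add a stopping control for the state $x_1(T_2)$, delayed by
$T_2$. In this way the positive results below extend to all pairs
$(x_1^0,x_2^0)$, with all times increased by $T_2$.
\end{remark}

We use the following three known theorems.

\begin{known}[Beurling--Malliavin \cite{BM}; see also \cite{MNH}]\label{BM}
Let $W\ge0$ be Lipschitz on $\R$ with $\int W(\eta)(1+\eta^2)^{-1}d\eta<\infty$.
Then there is an entire function $F\not\equiv0$ of exponential type at most
$1$ with $|F(i\eta)|\le e^{-W(\eta)}$ for all real $\eta$.
\end{known}

\begin{known}[{\cite[Theorem $2.2.1'$]{H65}}]\label{Hor}
In a plane domain let $\varphi=\varphi_0+\psi$, where $\varphi_0$ is
subharmonic, $\psi$ is smooth and $\Delta\psi>0$. If
$I=\int|f|^2e^{-\varphi}(\Delta\psi)^{-1}dA<\infty$, then $\bar\partial E=f$
has a solution with $\int|E|^2e^{-\varphi}dA\le CI$, where $C$ is absolute.
\end{known}

By taking coordinates, this also holds for $X_1$-valued functions.

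\begin{known}[{\cite[Theorem 4.1.9]{H83}}]\label{comp}
Let $w_j$ be subharmonic in a domain and locally uniformly bounded above.
Either $w_j\to-\infty$ locally uniformly, or a subsequence converges in
$L^1_{\rm loc}$ to a subharmonic function $w$. Along this subsequence
$\limsup w_j(z_j)\le w(z)$ whenever $z_j\to z$.
\end{known}

We also use two standard facts. First, by Douglas's factorization lemma,
controls on a finite interval that exist for every initial state can be
chosen to depend on it linearly and boundedly. Second, the resolvent norm
blows up at the spectrum, which gives the following principle.
\begin{quote}
(P) If $\lambda-A_1$ has locally bounded right inverses on a connected set
that meets the resolvent set, then this set lies in the resolvent set.
\end{quote}

\section{Controllability of interconnected equations}

We look for a compactly supported function $y$ that differs from the free
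motion $S(t)x_1^0$ by an output of the actuator. A control is then built
from $y$.

\subsection{Outputs of the actuator}

A superharmonic function $g\ge0$ in $\C_+$ has a Riesz representation
\cite{AG}, which we write as
\begin{equation}\label{riesz}
g=a\xi+G\mu,\qquad G\mu(z)=\int G(z,\zeta)\,d\mu(\zeta),\qquad
G(z,\zeta)=\frac1{2\re\zeta}\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big| .
\end{equation}
Here $a\ge0$, $\mu$ is a positive measure on $\overline{\C_+}$, and
$G(z,\zeta)=\xi/|z-\zeta|^2$ if $\re\zeta=0$. Since
$|z+\bar\zeta|^2=|z-\zeta|^2+4\xi\re\zeta$, we have
\begin{equation}\label{kernel}
\frac{\xi}{|z+\bar\zeta|^2}\le G(z,\zeta)\le\frac{\xi}{|z-\zeta|^2}.
\end{equation}
Put
\begin{equation}\label{beta}
\beta(z)=a+\int|z+\bar\zeta|^{-2}\,d\mu(\zeta).
\end{equation}

\begin{lemma}\label{harnack}
We have $\frac29\beta(z)\le\xi^{-1}\min_{|z'-z|\le\xi/2}g(z')\le25\beta(z)$.
Consequently $\ell(z')\le C_1\ell(z)$, with an absolute constant $C_1$,
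if $|z'-z|\le\xi/2$ or if $z'-z$ is a positive number.
\end{lemma}

\begin{proof}
For $|z'-z|\le\xi/2$ the ratio $|z'+\bar\zeta|/|z+\bar\zeta|$ lies in
$[\frac12,\frac32]$. Hence $\frac49\beta(z)\le\beta(z')\le4\beta(z)$, and
(\ref{kernel}) gives the lower bound.

For the upper bound, average $G(\cdot,\zeta)$ over the circle $|z'-z|=\xi/2$.
If $|\zeta-z|\ge\xi/2$, the mean is at most $G(z,\zeta)$, and
$|z+\bar\zeta|\le5|z-\zeta|$. Otherwise $|z+\bar\zeta|\le5\xi/2$, and the mean
is $(2\re\zeta)^{-1}\log(2|z+\bar\zeta|/\xi)\le\xi^{-1}\log5$. In both cases it
is at most $25\xi/|z+\bar\zeta|^2$.

For the last assertion take $g=-\log|K|$, and note that $\beta$ is
nonincreasing in $\xi$.
\end{proof}

Recall that a holomorphic function in $L^2(\C_+,dA;X_1)$ is the Laplace
transform of a function $p$ with $\int_0^\infty\|p(t)\|^2dt/t<\infty$.

\begin{lemma}\label{division}
Let $0<H<\infty$. Let $E=\hat e$ be holomorphic in $\C_+$ with values in
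$X_1$, and suppose that
\[
\int_{\C_+}\|E\|^2\,(|K|^2+e^{-2H\xi})^{-3}\,dA<\infty .
\]
Then $e=\K p$ on $(0,H)$ for some $p\in L^2_{\rm loc}([0,\infty);X_1)$.
\end{lemma}

\begin{proof}
Put $J=e^{-Hz}$, $\phi=\log(|K|^2+|J|^2)\le\log2$ and
$f=\overline{(K'J-KJ')}\,e^{-2\phi}E$. A computation gives
\[
\bar\partial(\bar Ke^{-\phi}E)=Jf,\qquad
\bar\partial(\bar Je^{-\phi}E)=-Kf,\qquad
\|f\|^2=\tfrac14\|E\|^2e^{-2\phi}\Delta\phi .
\]
Apply Theorem \ref{Hor} in $\C_+$ with $\varphi_0=0$ and
$\psi=\phi+\log(1+e^{-\xi})$. We get $h\in L^2(\C_+,dA;X_1)$ with
$\bar\partial h=f$. The functions
$P=\bar Ke^{-\phi}E-Jh$ and $Q=\bar Je^{-\phi}E+Kh$ are holomorphic and square
integrable in $\C_+$, and $E=KP+JQ$. Writing $P=\hat p$ and $Q=\hat q$, we
obtain $e=\K p+q(\cdot-H)$.
\end{proof}

The next lemma is proved in Section \ref{construction}. For $\varepsilon=1$
it is easy: take $s=\max(\log|K|,-H\xi)$ in $\C_+$ and $s=H\xi_-$ elsewhere.
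We need a small $\varepsilon$, because the control must finish its work
before the time $H$.

\begin{lemma}\label{weight}
For every $\varepsilon>0$ there is $\delta>0$ with the following property.
If $H>0$ and $\delta H\ge\ell(1)$, then there is a subharmonic function $s$ in
$\C$ such that
\begin{itemize}
\item $s\le\varepsilon H\xi_-$ in $\C$,
\item $s\le\max(\log|K|,-H\xi)$ in $\C_+$,
\item $s(-\bar z)\ge0$ for every $z\in\C_+$ with $\ell(z)\le\delta H$.
\end{itemize}
\end{lemma}

\subsection{Construction of controls for equation (\ref{plant})}

\begin{lemma}\label{dbar}
Let $\sigma(A_1)\subset\Lambda\subset\{\xi\le-2\}$ and $a,\kappa\ge0$.
Suppose that
\begin{itemize}
\item $\|R(z)\|\le Ce^{\kappa\xi_-}$ whenever
$\operatorname{dist}(z,\Lambda)\ge\frac14$,
\item $s$ is subharmonic in $\C$, $s\le a\xi_-$, and $s$ is bounded below on
$\{\operatorname{dist}(z,\Lambda)<1\}$.
\end{itemize}
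Then for every $T_0>a+\kappa$ and $x\in X_1$ there is $y\in L^2(0,T_0;X_1)$ with
\[
\int_{\C_+}\|\hat y(z)-R(z)x\|^2e^{-2s(z)}\,dA<\infty .
\]
\end{lemma}

\begin{proof}
Take a smooth function $0\le\chi\le1$ with bounded gradient, equal to $0$
where $\operatorname{dist}(z,\Lambda)\le\frac38$ and to $1$ where
$\operatorname{dist}(z,\Lambda)\ge\frac58$. Then $\chi=1$ for $\xi\ge-1$. By
the resolvent identity,
\begin{equation}\label{resolv}
\|R(z)x\|\le C(1+\xi_-)e^{\kappa\xi_-}\|R(i\eta)x\|
\qquad(z\in\operatorname{supp}\chi,\ \xi\le0),
\end{equation}
and $\int\|R(i\eta)x\|^2d\eta<\infty$ by Plancherel's theorem.

Put $\gamma=T_0-a-\kappa$, $\psi=2\log(1+e^{-\gamma\xi})$ and
$\varphi=2s+2\kappa\xi_-+\psi$. On the support of $\bar\partial\chi$ we have
$e^{-\varphi}/\Delta\psi\le Ce^{-(2\kappa+\gamma)\xi_-}$. So Theorem \ref{Hor}
gives $E$ with
\[
\bar\partial E=-(\bar\partial\chi)R(z)x,\qquad
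\int_\C\|E\|^2e^{-\varphi}\,dA<\infty .
\]
The function $Y=\chi Rx+E$ is entire. From $\varphi\le2T_0\xi_-+C$ and
(\ref{resolv}) we get
\[
\int_\C\|Y\|^2e^{-2T_0\xi_-}(1+\xi^2)^{-1}\,dA<\infty .
\]
Thus $Y$ is square integrable on vertical strips, and is the two-sided
Laplace transform of a function $y$ with
$\int\|Y(\xi+i\eta)\|^2d\eta=2\pi\int e^{-2\xi t}\|y(t)\|^2dt$. The last
display forces $y=0$ outside $[0,T_0]$. In $\C_+$ we have $\hat y-Rx=E$ and
$\varphi\le2s+C$, which proves the lemma.
\end{proof}

\begin{lemma}\label{transfer}
Let $T_0+T_1<T<H\le\infty$. Suppose that for every $x\in X_1$ there are
$y\in L^2(0,T_0;X_1)$ and $p\in L^2_{\rm loc}([0,\infty);X_1)$ with
$y-S(\cdot)x=\K p$ on $(0,H)$. Then the plant can be stopped on $[T,H)$.
\end{lemma}

\begin{proof}
Write $T=T_0+T_1+2\gamma$, and let $x=x_1^0$, $e=y-S(\cdot)x$. Take
$\rho\in C_c^\infty(0,\gamma)$ with integral $1$, and put
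\[
f=(\rho'S)*e=(\rho'S)*y-\rho\,S(\cdot)x .
\]
This function is supported in $[0,T_0+\gamma]$. Since $S*(\rho'S)=\rho S$,
\begin{equation}\label{source}
(S*f)(t)=((\rho S)*e)(t)=-S(t)x\qquad(t\ge T_0+\gamma).
\end{equation}
There is a bounded operator $N:X_1\to L^2(0,T_1+\gamma;U)$ with
$\Phi_tN=S(t)$ for $t\ge T_1+\gamma$. Set
\[
\mathcal Me=\int_0^\infty(Nf(r))(\cdot-r)\,dr .
\]
For $t\ge T$ we have
$\Phi_t\mathcal Me=\int\Phi_{t-r}Nf(r)\,dr=(S*f)(t)=-S(t)x$ by (\ref{source}).

The same two convolutions define a causal operator $\mathcal M$ from
$X_1$-valued to $U$-valued functions in $L^2_{\rm loc}[0,\infty)$. It
multiplies Laplace transforms by an operator-valued function, so it commutes
with $\K$. Take $u=\mathcal Mp$. Then $\K u=\mathcal M\K p=\mathcal Me$ on
$(0,H)$, and hence $x_1=0$ on $[T,H)$.
\end{proof}

\subsection{Controllability criterion}

\begin{theorem}\label{main}
Under the assumptions of Section 2 the following are equivalent.
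\begin{itemize}
\item[(a)] The plant can be stopped on $[T,H)$ for some $0<T<H<\infty$.
\item[(b)] For every $\varepsilon\in(0,1)$ and all sufficiently large finite
$H$, the plant can be stopped on $[\varepsilon H,H)$.
\item[(c)] The plant is null-controllable and the mirror test holds.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (b) implies (a).

\emph{(c) implies (b).} We may assume $\kappa\ge\log M$. Let $\Lambda$ be the
set of $\lambda$ with $\re\lambda\le-1$ at which the second inequality in
(\ref{test}) fails. By (\ref{norm}), $\Lambda\subset\{\xi\le-2\}$. By Lemma
\ref{harnack}, $\ell(-\bar\lambda)\le C_1\kappa$ whenever
$\operatorname{dist}(\lambda,\Lambda)<1$.

Take $\delta$ from Lemma \ref{weight}, let
$\delta H\ge\max(C_1\kappa,\ell(1))$, and let $s$ be the function given by
that lemma. Apply Lemma \ref{dbar} to $3s$, with
$T_0=3\varepsilon H+\kappa+1$. Since $e^{6s}\le(|K|^2+e^{-2H\xi})^3$ in
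$\C_+$, Lemma \ref{division} gives $y-S(\cdot)x=\K p$ on $(0,H)$. If
$\varepsilon<\frac14$ and $H$ is large, Lemma \ref{transfer} shows that the
plant can be stopped on $[4\varepsilon H,H)$.

\emph{(a) implies (c).} Null-controllability is evident. Choose
$u\in L^2(0,H;U)$ depending linearly and boundedly on $x_1^0$. Let
$Y(z)x_1^0$ and $V(z)x_1^0$ be the Laplace transforms of the restrictions of
$x_1$ and $v$ to $(0,T)$. These operator functions are entire, and
\begin{equation}\label{bezout}
(z-A_1)Y(z)=I+B_1V(z),\qquad\|Y(z)\|+\|V(z)\|\le Ce^{T\xi_-}.
\end{equation}
As $B_1$ is injective, $v=0$ on $(T,H)$. Thus $V(z)x_1^0$ differs from
$K(z)\hat u(z)$ by the transform of $\K u$ restricted to $(H,\infty)$. Using
this for $\xi\ge1$ and (\ref{bezout}) for $0<\xi<1$, we get
\begin{equation}\label{small}
\|V(z)\|\le C\max(|K(z)|,e^{-H\xi})\qquad(z\in\C_+).
\end{equation}
We take the same $C\ge1$ in (\ref{bezout}) and (\ref{small}).

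\emph{Step 1. For every $n>0$ there is $\kappa_0$ such that
$\|V(-\bar z)\|\le e^{-n\xi}$ whenever $\xi\ge1$ and $\ell(z)>\kappa_0$.}

Otherwise the inequality fails at points $z_j=\xi_j+i\eta_j$ with $\xi_j\ge1$
and $\ell(z_j)\to\infty$. Consider the subharmonic functions
\[
k_j(z)=\frac1{\xi_j}\log|K(i\eta_j+\xi_jz)|,\qquad
w_j(z)=\frac1{\xi_j}\log\frac{\|V(i\eta_j+\xi_jz)\|}{C}.
\]
We have $k_j\le0$ in $\C_+$ and $k_j\le-\ell(z_j)$ on $|z-1|\le\frac12$. By
Theorem \ref{comp}, $k_j\to-\infty$ locally uniformly in $\C_+$. Next,
$w_j\le T\xi_-$ and $w_j(-1)\ge-n-\log C$. So a subsequence of $w_j$ converges
to a subharmonic function $w\le T\xi_-$ in $\C$, and (\ref{small}) gives
$w\le-H\xi$ in $\C_+$. The function $w+T\xi$ is subharmonic and nonpositive in
the whole plane, hence constant. But it is at most $-(H-T)\xi$ in $\C_+$.
This is a contradiction.

\emph{Step 2.} For $\lambda=-\xi+i\eta$ with $\xi\ge1$, (\ref{bezout}) gives
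\[
(\lambda-A_1)\big[Y(\lambda)-R(i\eta)B_1V(\lambda)\big]
=I+\xi R(i\eta)B_1V(\lambda).
\]
The right side is a bounded operator in $X_1$, so the bracket maps into
$D(A_1)$. Therefore there is $c_0>0$ such that
\begin{equation}\label{right}
\xi\|V(\lambda)\|\le c_0\ \Longrightarrow\
\lambda-A_1\text{ has a right inverse of norm at most }C'e^{T\xi}.
\end{equation}
Choose $n$ with $\xi e^{-n\xi}\le c_0$ for all $\xi\ge1$. Let
$\lambda_0=-\xi_0+i\eta$ satisfy $\xi_0\ge1$ and
$\ell(-\bar\lambda_0)>C_1\kappa_0$. By Lemma \ref{harnack},
$\ell(\xi+i\eta)>\kappa_0$ for $1\le\xi\le\xi_0$. Hence (\ref{right}) applies
on the whole segment from $-1+i\eta$ to $\lambda_0$. By (P), $\lambda_0$ is in
the resolvent set and $\|R(\lambda_0)\|\le C'e^{T\xi_0}$. This proves
(\ref{test}).
\end{proof}

\subsection{The case of a scalar force}

\begin{theorem}\label{scalar}
Let $U=\C$ and let the plant be null-controllable. Then $\sigma(A_1)$ has no
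finite limit point, and the mirror test holds if and only if
$\ell(-\bar\lambda)$ is bounded for $\lambda\in\sigma(A_1)$.
\end{theorem}

\begin{proof}
Null controls of the plant alone give entire functions $Y,V$ satisfying
(\ref{bezout}). Call a compactly supported input $w\in L^2(0,\infty)$ a
\emph{loop} if the trajectory $x_w$ that it produces from the zero state has
compact support. Then $(z-A_1)\hat x_w=B_1\hat w$, so
\begin{equation}\label{loop}
(z-A_1)\big[\hat w(z)Y(z)-\hat x_w(z)V(z)\big]=\hat w(z)I .
\end{equation}
If $w\ne0$, the set $\{\hat w\ne0\}$ is connected and dense. By (P),
\begin{equation}\label{vanish}
\hat w=0\text{ on }\sigma(A_1)\text{ for every loop }w.
\end{equation}

Fix $\lambda_0=-\xi_0+i\eta_0$ with $\xi_0\ge1$. Let $w$ be the loop that
equals $e^{i\eta_0t}$ on $(0,1)$ and continues with the null control for the
state reached. By (\ref{vanish}) the spectrum has no finite limit point. The
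length of this loop and the norms of $w$ and $x_w$ are bounded independently
of $\lambda_0$. Also
\[
|\hat w(a+i\eta_0)|\ge(1-e^{-a})/a-Ce^{-a}\ge1/(2a)
\]
for a large $a$ that does not depend on $\lambda_0$.

The mirror test obviously implies that $\ell(-\bar\lambda)$ is bounded on the
spectrum. Conversely, assume this bound and let
$D=\{|z-\lambda_0|\le\xi_0/4\}$. If $D$ meets the spectrum, Lemma
\ref{harnack} bounds $\ell(-\bar\lambda_0)$. If not, $\log\|R\|$ is subharmonic
near $D$. Let $D'\supset D$ be the disc with centre $a+i\eta_0$ and radius
$(a+2)\xi_0$. For a large constant $C$ the superharmonic function
$h=C\xi_0-\log|\hat w|$ is nonnegative in $D'$, and (\ref{loop}) gives
$\log\|R\|\le h$ in $D$. Hence
\[
\log\|R(\lambda_0)\|\le\frac1{|D|}\int_{D'}h\,dA
\le\frac{|D'|}{|D|}\,h(a+i\eta_0)\le C'\xi_0 .\qedhere
\]
\end{proof}

\begin{corollary}\label{sector}
A null-controllable plant with a scalar force has property (a) for every
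actuator with $K\not\equiv0$ if and only if
$|\im\lambda|\le C(1+|\re\lambda|)$ on $\sigma(A_1)$ for some $C$.
\end{corollary}

\begin{proof}
If $\xi\ge1$ and $|\eta|\le C\xi$, then $|1+\bar\zeta|\le C'|z+\bar\zeta|$ for
$\re\zeta\ge0$. So $\beta(z)\le C'^2\beta(1)$, and $\ell(z)$ is bounded.

If the spectrum lies in no such sector, choose points $-\xi_j+i\eta_j$ in it
with $\xi_j\le2^{-j}|\eta_j|$. The series
$g=\sum_jj\,\xi_j^2\,\xi/|z-i\eta_j|^2$ defines a positive harmonic function in
$\C_+$. Take $K$ with $|K|=|z+1|^{-2}e^{-g}$. Then
$\ell(\xi_j+i\eta_j)\ge2j/9$, and the test fails. This $K$ comes from a system
(\ref{link})--(\ref{act}). Indeed $K=\hat k$ with $k\in H^1(0,\infty)$, and we
may take the left shift in $X_2=H^1(0,\infty)$, $b_2=k$, and evaluation at $0$
as the output.
\end{proof}

\subsection{Tame actuators and the minimal time}

\begin{definition}
The actuator is \emph{tame}, with delay $\tau\ge0$, if $K=e^{-\tau z}K_0$,
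where $K_0$ has no zeros in some right half-plane and
$\sup_{\xi\ge\omega}|K_0'/K_0|\to0$ as $\omega\to\infty$.
\end{definition}

For a tame actuator we take the rescaling exponent so large that $K_0$ is
holomorphic and zero-free near $\overline{\C_+}$, with $|K_0'/K_0|\le1$ there.
Put $\Omega(\eta)=-\log|K(i\eta)|\ge0$. Then
\begin{equation}\label{ellOmega}
\ell(\xi+i\eta)=\Omega(\eta)/\xi+O(1).
\end{equation}
Define
\[
T_*=\inf\big\{t\ge0:\ \Omega(\im\lambda)-t|\re\lambda|
\text{ is bounded above on }\sigma(A_1)\big\}.
\]
A further rescaling changes $\Omega$ and $\re\lambda$ by bounded amounts, so
it does not change $T_*$. Let $T_\infty$ be the infimum of those $T$ for which
the plant can be stopped on $[T,\infty)$.

\begin{theorem}\label{tame}
Let the actuator be tame.
\begin{itemize}
\item[(i)] Conditions (a)--(c) of Theorem \ref{main} are equivalent to
$T_\infty<\infty$.
\item[(ii)] If $A_1$ is similar to a normal operator, in particular if it has
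a Riesz basis of eigenvectors, then
\[
\max(T_1,\tau,T_*)\le T_\infty\le T_1+\max(\tau,T_*).
\]
If also $T_1=0$, then $T_\infty=\max(\tau,T_*)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $|K_0'/K_0|\le\varepsilon$ in $\overline{\C_+}$. Let
$\Lambda$ and $\kappa$ be as in Lemma \ref{dbar}, and let $t\ge\tau$ be such
that $\Omega(\im\lambda)-t|\re\lambda|$ is bounded above on $\Lambda$. For
$\xi\ge0$ set
\[
s(z)=\log|K(z)|,\qquad s(-\bar z)=\log|K_0(z)|+(t+2\varepsilon)\xi .
\]
This function is continuous, and harmonic off the imaginary axis. Across the
axis $\partial_\xi s$ jumps by
$t+2\varepsilon-\tau+2\partial_\xi\log|K_0|\ge0$. So $s$ is subharmonic.
Moreover $s\le(t+3\varepsilon)\xi_-$ and $s(-\bar z)\ge t\xi-\Omega(\eta)$.
Since $\Omega$ is Lipschitz, $s$ is bounded below within distance $1$ of
$\Lambda$.

By Lemma \ref{dbar}, $(\hat y-Rx)/K$ is square integrable in $\C_+$. Hence
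$y-S(\cdot)x=\K p$ on the whole half-line. Lemma \ref{transfer} gives
\[
T_\infty\le T_1+t+3\varepsilon+\kappa .
\]
If (c) holds, take $\Lambda$ from the proof of Theorem \ref{main}. A suitable
$t$ exists by (\ref{ellOmega}), and (i) follows. In case (ii) take
$\Lambda=\sigma(A_1)$, $\kappa=0$ and any $t>\max(\tau,T_*)$. A rescaling
makes $\varepsilon$ as small as we wish.

\emph{Lower bound in (ii).} Suppose that the plant can be stopped on
$[T,\infty)$. Clearly $T\ge T_1$. Since
$|K(z)|\le C_\varepsilon e^{-(\tau-\varepsilon)\xi}$ for each $\varepsilon>0$,
all outputs vanish on $(0,\tau)$. As $S(T)\ne0$, we get $T\ge\tau$.

Suppose that $T<t<T_*$. Choose a finite $H$ with $T/H+T/t<1$, and take $V$
satisfying (\ref{bezout}) and (\ref{small}). There are
$\lambda_j=-\xi_j+i\eta_j\in\sigma(A_1)$ with
$r_j:=\Omega(\eta_j)\ge t\xi_j+j$. A surjective normal operator is invertible,
so (\ref{right}) gives $\|V(\lambda_j)\|>c_0/\xi_j$.

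We may assume that $\xi_j/r_j\to\xi_*\in[0,1/t]$. By Theorem \ref{comp}, a
subsequence of $r_j^{-1}\log\|V(i\eta_j+r_jz)\|$ converges to a subharmonic
function $w$ with $w\le T\xi_-$ and $w(-\xi_*)\ge0$. Tameness implies that
$r_j^{-1}\log|K(i\eta_j+r_jz)|\to-1-\tau\xi$ locally uniformly in $\C_+$. So
$w\le\max(-1,-H\xi)$ there.

In the half-plane $\xi\le1/H$ the function $w+1-T(1/H-\xi)$ is bounded above,
and it is nonpositive on the boundary. It is therefore nonpositive throughout.
This gives $0\le w(-\xi_*)\le-1+T/H+T/t<0$, a contradiction.
\end{proof}

\subsection{Vanishing at one instant. Regular and singular cases}

The definition in \cite{S} asks only that $x_1(T)=0$. The next theorem gives
a necessary condition for this weaker property. Put
\[
M_j=\operatorname*{ess\,sup}_{\eta}|\eta|^j|K(i\eta)|\in(0,\infty],
\qquad j=0,1,\dots
\]

\begin{theorem}\label{instant}
Let $U=\C$ and let $\sigma(A_1)$ be infinite. Suppose that for every $x_1^0$
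some $u\in L^2(0,T)$ gives $x_1(T)=0$. Then for every $T'>T$ there is $c'>0$
such that
\[
\inf_{j\ge0}M_j|\lambda|^{-j}\ge c'e^{-T'|\re\lambda|}
\qquad(\lambda\in\sigma(A_1)).
\]
\end{theorem}

\begin{proof}
The plant is null-controllable, so its spectrum is unbounded by Theorem
\ref{scalar}. Let $\gamma=T'-T$. For $h\in L^2(0,\gamma)$ let $u_h$ be the
control for the state $\Phi_\gamma h$, chosen linear and bounded in $h$, and
let $v_h=\K u_h$. The input $w$ equal to $h$ on $(0,\gamma)$ and to
$v_h(\cdot-\gamma)$ on $(\gamma,T')$ is a loop.

Fix $j$ with $M_j<\infty$. Then $v_h\in H^j(\R)$, $v_h=0$ for $t<0$, and
$\|v_h^{(j)}\|\le CM_j\|h\|$ with $C$ independent of $j$. If
$h\in C_c^\infty(0,\gamma)$, then (\ref{vanish}) and integration by parts give
\[
\sum_{k<j}v_h^{(k)}(T)\,\lambda^{j-1-k}
=\int_0^{T'}e^{\lambda(T'-t)}w^{(j)}(t)\,dt\qquad(\lambda\in\sigma(A_1)).
\]
The right side tends to $0$ as $|\lambda|\to\infty$ in the left half-plane. So
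$v_h^{(k)}(T)=0$ for $k<j$. By continuity this holds for all
$h\in L^2(0,\gamma)$. Now (\ref{vanish}) can be written as
\[
\hat h(\lambda)=-e^{-\gamma\lambda}\lambda^{-j}
\int_0^Te^{-\lambda t}v_h^{(j)}(t)\,dt .
\]
Take $h(t)=e^{it\im\lambda}$. Then $|\hat h(\lambda)|\ge\gamma$, while the right
side has modulus at most $C'M_j|\lambda|^{-j}e^{T'|\re\lambda|}$.
\end{proof}

The actuator (\ref{link})--(\ref{act}), with $b_2\in X_2$, has \emph{relative
degree} $m\ge1$ if $c\in D(A_2^{*m})$, $(b_2,A_2^{*k}c)=0$ for $k<m-1$, and
$d:=(b_2,A_2^{*(m-1)}c)\ne0$. In the terminology of \cite{S}, $m=1$ is the
regular case and $m\ge2$ is the singular case.

\begin{theorem}\label{degree}
Let $U=\C$ and let the actuator have a finite relative degree $m$. The
following are equivalent.
\begin{itemize}
\item[(1)] There is $T$ such that for every pair $(x_1^0,x_2^0)$ some
$u\in L^2(0,T)$ gives $x_1(T)=0$.
\item[(2)] There is $T$ such that for every pair $(x_1^0,x_2^0)$ some
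$u\in L^2_{\rm loc}[0,\infty)$ gives $x_1(t)=0$ for all $t\ge T$.
\item[(3)] The plant is null-controllable, and
$\log(1+|\im\lambda|)\le C(1+|\re\lambda|)$ on $\sigma(A_1)$ for some $C$.
\end{itemize}
\end{theorem}

\begin{proof}
Before rescaling, $z^mK(z)=d+((z-A_2)^{-1}b_2,A_2^{*m}c)$. The last term and
its derivative tend to $0$ uniformly as $\xi\to\infty$. So the actuator is
tame, with $\tau=0$ and $\Omega(\eta)=m\log(1+|\eta|)+O(1)$.

Clearly (2) implies (1). If (1) holds, then the plant is null-controllable.
The inequality in (3) is trivial for a finite spectrum, and otherwise follows
from Theorem \ref{instant} with $j=m$.

If (3) holds, then $T_\infty<\infty$ by (\ref{ellOmega}) and Theorems
\ref{scalar} and \ref{tame}. Moreover $v^{(m)}=(x_2,A_2^{*m}c)+du$, so a
bounded feedback lets us prescribe $v^{(m)}$ freely. From any $x_2^0$ we can
therefore make $v$ vanish after an arbitrarily short time. Remark
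\ref{initial} gives (2).
\end{proof}

Condition (3) does not involve $m$. The logarithmic region in it is the one
familiar from eventually differentiable semigroups \cite{P}.

\subsection{Construction of the weight}\label{construction}

We prove Lemma \ref{weight} after two preparatory lemmas. Let $PW$ denote the
Poisson integral of $W$ in $\C_+$. The first lemma makes Theorem \ref{BM}
uniform by a summation argument. Bourgain and Dyatlov \cite{BD} use a similar
uniform version.

\begin{lemma}\label{uniform}
There is an absolute constant $C_0$ with the following property. If $W\ge0$ is
$1$-Lipschitz and $\int W(1+\eta^2)^{-1}d\eta\le1$, then some subharmonic
function $s$ in $\C$ satisfies $s\le C_0\xi_-$ in $\C$, $s\le-PW$ in $\C_+$, and
$s(-1)\ge0$.
\end{lemma}

\begin{proof}
Otherwise, for each $j\ge1$, the assertion with $C_0=4^j$ fails for some $W_j$.
Apply Theorem \ref{BM} to $W=\sum2^{-j}W_j$. After dividing $F$ by a power of
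$z+1$ we may assume $F(-1)\ne0$. Let $s_0=\log|e^{-z}F|$. The
Phragm\'en--Lindel\"of principle gives $s_0\le2\xi_-$, and then
$s_0\le-PW\le-2^{-j}PW_j$ in $\C_+$. For large $j$ the function
$2^j(s_0+|s_0(-1)|\xi_-)$ contradicts the choice of $W_j$.
\end{proof}

\begin{lemma}\label{thin}
There is an absolute constant $c_1>0$ with the following property. Let $\beta$
be given by (\ref{beta}) with $\mu$ carried by $\C_+$. Let $0<\theta\le1$ and
$\beta(1)\le c_1\theta^3$. Then there is a $\theta$-Lipschitz function $L\ge0$
such that
\[
\int\frac{L(\eta)}{1+\eta^2}\,d\eta\le\theta,\qquad
\beta(\xi+i\eta)\le\theta\quad\text{for }\xi>L(\eta).
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} For a finite measure $\nu$ on $\C_+$ put
$b_\nu(z)=\int|z+\bar\zeta|^{-2}d\nu(\zeta)$. We show by the
Calder\'on--Zygmund method that
\begin{equation}\label{weak}
\operatorname{area}\{z\in\C_+:b_\nu(z)>t\}\le C\|\nu\|/t .
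\end{equation}
Among the squares $Q=(0,|I|]\times I$, with $I$ a dyadic interval, select the
maximal ones with $\nu(Q)>t|Q|$. Their total area is at most $\|\nu\|/t$. The
rest of $\C_+$ is tiled by the halves $(|I|/2,|I|]\times I$ of the squares that
lie in no selected square. Spread the mass of each selected square, and of
each of these halves, uniformly over it. This gives a density $0\le f\le4t$
with integral $\|\nu\|$.

Let $z$ lie outside the rectangles $(0,|I|]\times3I$ of the selected squares.
Then $|z+\bar\zeta|\ge|I|/2$ on each piece, so the kernel varies there by a
bounded factor. Hence $b_\nu(z)\le Cb_{f\,dA}(z)$. The map $f\mapsto b_{f\,dA}$
is bounded in $L^2(\C_+)$: Young's inequality in $\eta$ leaves the kernel
$\pi/(\xi+\re\zeta)$, to which Hilbert's inequality applies. Since
$\int f^2\le4t\|\nu\|$, Chebyshev's inequality gives (\ref{weak}).

\emph{Step 2.} For $n\ge0$ let $D_n=\{z\in\C_+:2^n\le|z+1|<2^{n+1}\}$, and let
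$D_{-1}=\emptyset$. Let $\mu_n$ be the restriction of $\mu$ to
$D_{n-1}\cup D_n\cup D_{n+1}$. Then $\sum4^{-n}\|\mu_n\|\le48\beta(1)$.

If $z\in D_n$ and $\zeta$ is outside these three sets, then
$|z+\bar\zeta|\ge|z-\zeta|\ge\frac12|1+\zeta|$. So
$\beta\le4\beta(1)+b_{\mu_n}$ in $D_n$. For small $c_1$ it follows that
$b_{\mu_n}>\theta/2$ on the set $E_n=D_n\cap\{\beta>\theta\}$. Define
\[
L_n(\eta)=\sup_{\xi'+i\eta'\in E_n}\max(\xi'-\theta|\eta-\eta'|,0),\qquad
L=\sup_nL_n,
\]
with $L_n=0$ if $E_n$ is empty. Clearly $\beta\le\theta$ for $\xi>L(\eta)$.

\emph{Step 3.} A point $\xi'+i\eta'\in E_n$ satisfies
$\xi'^2\le2\|\mu_n\|/\theta\le96c_14^n\theta^2$. For small $c_1$ this gives
$\xi'/\theta\le2^{n-2}$. Hence $|1+i\eta|\ge2^{n-1}$ wherever $L_n(\eta)>0$.

For $t>0$ the set $\{L_n>t\}$ is covered by the intervals
$|\eta-\eta'|<\xi'/\theta$, where $\xi'+i\eta'\in E_n$ and $\xi'>t$. On the
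concentric interval $|\eta-\eta'|<\xi'$ we have
$b_{\mu_n}(t+i\eta)\ge\frac14b_{\mu_n}(\xi'+i\eta')>\theta/8$. By Vitali's
covering lemma,
\[
|\{L_n>t\}|\le3\theta^{-1}\,|\{\eta:b_{\mu_n}(t+i\eta)>\theta/8\}| .
\]
Integrating in $t$ and using (\ref{weak}), we get
$\int L_n\,d\eta\le C\theta^{-2}\|\mu_n\|$. Therefore
\[
\int\frac{L\,d\eta}{1+\eta^2}\le C\theta^{-2}\sum_n4^{-n}\|\mu_n\|
\le C'c_1\theta\le\theta
\]
for small $c_1$. In particular $L$ is finite somewhere. As a supremum of
$\theta$-Lipschitz functions, it is then $\theta$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{weight}]
Choose $\theta\in(0,1]$ with $(8C_0+9)\theta\le\varepsilon$, and put
$\delta=\frac29c_1\theta^3$. Fix $z_0=\xi_0+i\eta_0\in\C_+$ with
$\ell(z_0)\le\delta H$, and consider the superharmonic function
\[
g(z)=\min\Big(-\frac{\log|K(i\eta_0+\xi_0z)|}{H\xi_0},\ \xi\Big).
\]
Since $0\le g\le\xi$, its measure $\mu$ in (\ref{riesz}) has no mass on the
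imaginary axis. By Lemma \ref{harnack},
$\beta(1)\le\frac92\delta=c_1\theta^3$. Take $L$ from Lemma \ref{thin}. Write
$\mu=\mu'+\mu''$, where $\mu'$ is the part on $\{\xi\le L(\eta)\}$.

\emph{The part $\mu'$.} Let $0<\xi\le L(\eta)$. Then $L\ge\xi/2$ on the
interval of length $\xi$ centred at $\eta$. Seen from $\xi+i\eta$, this interval
has harmonic measure $\frac2\pi\arctan\frac12>\frac14$. So
$G\mu'\le\xi\le8PL$ on the support of $\mu'$ in $\C_+$. By the domination
principle for finite Green potentials \cite{AG}, $G\mu'\le8PL$ in all of
$\C_+$. Apply Lemma \ref{uniform} to $L/\theta$ and multiply by $8\theta$. We
obtain a subharmonic function $s'$ with
\[
s'\le8C_0\theta\,\xi_-\text{ in }\C,\qquad s'\le-G\mu'\text{ in }\C_+,\qquad
s'(-1)\ge0 .
\]

\emph{The part $\mu''$.} If $\re\zeta>L(\im\zeta)$, then
$L(\eta)\le\re\zeta+|\eta-\im\zeta|\le2|i\eta+\bar\zeta|$ for every $\eta$.
Hence $|L(\eta)+i\eta+\bar\zeta|\le3|i\eta+\bar\zeta|$. Letting
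$\xi\downarrow L(\eta)$ in the inequality $\beta\le\theta$, we find
\begin{equation}\label{normal}
a+\int|i\eta+\bar\zeta|^{-2}\,d\mu''(\zeta)\le9\theta .
\end{equation}
Put $s''=-a\xi-G\mu''$ in $\C_+$ and $s''=9\theta\xi_-$ elsewhere. If $\mu''$ has
compact support in $\C_+$, the left side of (\ref{normal}) is the derivative
$\partial_\xi(a\xi+G\mu'')$ at $i\eta$. The jump of $\partial_\xi s''$ across the
axis is then nonnegative, so $s''$ is subharmonic. In general, restrict $\mu''$
to an increasing sequence of compact sets. This exhibits $s''$ as a decreasing
limit of subharmonic functions, so it is subharmonic.

\emph{Conclusion.} The sum $s'+s''$ is at most $\varepsilon\xi_-$ in $\C$, at
most $-g$ in $\C_+$, and nonnegative at $-1$. Hence
\[
s_{z_0}(z)=H\xi_0\,(s'+s'')\big((z-i\eta_0)/\xi_0\big)
\]
satisfies both upper bounds of the lemma, and $s_{z_0}(-\bar z_0)\ge0$. The
majorant equal to $\max(\log|K|,-H\xi)$ in $\C_+$ and to $\varepsilon H\xi_-$
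elsewhere is continuous and does not depend on $z_0$. The set of admissible
$z_0$ contains $1$. So the upper semicontinuous regularization of
$\sup_{z_0}s_{z_0}$ is subharmonic and has all three properties.
\end{proof}

\section{Examples}

\subsection{A damped Schr\"odinger equation driven by a heat equation}

Let $\alpha,\nu,l>0$. The plant is
\begin{equation}\label{schr}
y_t=-iy_{xx}-\nu(-\partial_x^2)^{\alpha/2}y+x\,v(t),\qquad0<x<\pi,
\end{equation}
in $L^2(0,\pi)$, with Dirichlet conditions and the spectral fractional power.
The actuator is the rod of \cite{DLM}, with state space $L^2(0,l)$:
\[
\vartheta_t=\vartheta_{xx}\ \ (0<x<l),\qquad\vartheta_x(0,t)=0,\qquad
\vartheta_x(l,t)=u(t),\qquad v(t)=\vartheta(0,t).
\]

\begin{theorem}
Let $T_{\min}$ be the infimum of the times $T$ at which $y(T)=0$ can be
achieved, with $u\in L^2(0,T)$, from all initial states of both equations. Then
\[
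T_{\min}=\infty\ \ (\alpha<1),\qquad
T_{\min}=\frac{l}{\nu\sqrt2}\ \ (\alpha=1),\qquad
T_{\min}=0\ \ (\alpha>1).
\]
For $T>T_{\min}$ one can also keep $y(t)=0$ for all $t\ge T$.
\end{theorem}

\begin{proof}
The plant is normal, with eigenvalues $\lambda_n=in^2-\nu n^\alpha$ and input
coefficients $|b_n|\asymp1/n$. We first check that $T_1=0$.

Fix $T>0$. For $k\ne n$ and $h_{kn}=\pi/|k^2-n^2|$, the number
$e^{(\lambda_n-\lambda_k)h_{kn}}$ is negative. So some probability measure on
$\{0,h_{kn}\}$ annihilates $e^{(\lambda_n-\lambda_k)t}$. For large $n$ we have
$\sum_{k\ne n}h_{kn}\le T/3$. Convolve all these measures with a fixed smooth
probability density supported in $(T/3,2T/3)$, and multiply by
$e^{\lambda_nt}$. We obtain $q_n\in L^2(0,T)$ with
$\hat q_n(\lambda_k)=\delta_{kn}$ and $\|q_n\|\le Ce^{-\nu n^\alpha T/3}$. For
each of the finitely many remaining $n$, use only the indices $k\ge k_0$ with
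$k_0$ large, and then apply
$\prod_{k<k_0,\,k\ne n}(\partial_t-\lambda_k)/(\lambda_n-\lambda_k)$. The
control $v=-\sum y_n(0)q_n/b_n$ steers the plant to zero at time $T$.

The rod is null-controllable in every positive time \cite{FR}, so Remark
\ref{initial} applies with any $T_2>0$. Its transfer function is
$1/(\sqrt z\sinh(l\sqrt z))$. It is tame with $\tau=0$, and
\[
\Omega(\eta)=a\sqrt{|\eta|}+\tfrac12\log(1+|\eta|)+O(1),\qquad a=l/\sqrt2 .
\]
Hence $T_*=\lim an/(\nu n^\alpha)$, and Theorem \ref{tame} gives the positive
assertions.

Conversely, $M_j\le C(2j/(ae))^{2j}$. For $j=\lfloor an/2\rfloor$ this gives
$M_jn^{-2j}\le C'e^{-an}$. If $y(T)=0$ can always be achieved, Theorem
\ref{instant} yields $an\le T'\nu n^\alpha+O(1)$ for every $T'>T$. So
$T\ge T_*$.
\end{proof}

For $\alpha=1$ each equation is null-controllable in every positive time and
the rod has no delay, yet the minimal time is positive. It does not come from
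condensation of eigenvalues, as in \cite{ABGT}. It is the time that the
damping needs to make up for the attenuation in the rod.

\subsection{A plant with delay}

Consider $\dot y(t)=y(t-1)+v(t)$ in $X_1=\C\times L^2(-1,0)$. It is
null-controllable, because $v$ can cancel the delayed term. Its spectrum
consists of the infinitely many roots of $\lambda=e^{-\lambda}$, which satisfy
$\log|\lambda|=-\re\lambda$. By Theorem \ref{degree}, it can be stopped forever
through every actuator of finite relative degree $m$. By Theorem
\ref{instant}, the time needed is at least $m$. The same theorem shows that
through the rod there is no time at which all its states can be brought to
zero.

\subsection{An actuator that cannot hold the plant forever}\label{never}

Take the plant (\ref{schr}) with $\alpha=1$ and $\nu=3$. As in Corollary
\ref{sector}, there is a system (\ref{link})--(\ref{act}) with
\[
\log|K(z)|=-2\log|z+1|-\sum_{j\ge1}\frac{4^j\,\xi}{|z-4^ji|^2}.
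\]
At the points $z=3n+in^2$ the quantity $-\xi^{-1}\log|K(z)|$ is bounded, as one
sees by splitting the sum at $4^j=2n^2$. By Theorems \ref{main} and
\ref{scalar}, property (b) holds.

Suppose that for a fixed $T$ the plant could be stopped on $[T,H)$ for every
finite $H>T$. For each $H$ take $V$ as in (\ref{bezout})--(\ref{right}), and
apply Theorem \ref{comp} to $2^{-j}\log\|V(4^ji+2^jz)\|$. The point $z=-3$
corresponds to the eigenvalue $\lambda_{2^j}$. We obtain a subharmonic function
$w_H\le T\xi_-$ with $w_H(-3)\ge0$ and $w_H\le\max(-\xi/|z|^2,-H\xi)$ in $\C_+$.

Let $H\to\infty$ and apply Theorem \ref{comp} again. This gives a subharmonic
function $w\le T\xi_-$ with $w\le-\xi/|z|^2$ in $\C_+$. Its mean over $|z|=r$ is
at most $(Tr-1/r)/\pi$. This is impossible as $r\to0$, since the mean is a
finite convex function of $\log r$. So in Theorem \ref{main}(b) the time
$\varepsilon H$ cannot be replaced by a constant.

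\section{Conclusion}

For every plant and every scalar actuator considered here, the mirror test
together with null-controllability of the plant decides whether the plant can
be stopped on some interval. The two conditions enter the proof separately.
The test provides a compactly supported reference motion, and
null-controllability turns it into a control.

Three problems are left open:
\begin{enumerate}
\item the minimal time for a general plant and a general actuator;
\item a criterion for vanishing at a single instant that is valid for every
actuator, between the sufficient condition of Theorem \ref{main} and the
necessary condition of Theorem \ref{instant};
\item the form of the test for matrix transfer functions, which need not
commute with the operator $\mathcal M$ of Lemma \ref{transfer}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{ABGT} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, L. de
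Teresa, Minimal time for the null controllability of parabolic systems: the
effect of the condensation index of complex sequences, \emph{J. Funct. Anal.}
267 (2014).

\bibitem{ACD} F. Ammar Khodja, F. Chouly, M. Duprez, Partial null
controllability of parabolic linear systems, \emph{Math. Control Relat. Fields}
6 (2016).

\bibitem{AG} D. H. Armitage, S. J. Gardiner, \emph{Classical Potential Theory},
Springer, 2001.

\bibitem{B} A. Beurling, A minimum principle for positive harmonic functions,
\emph{Ann. Acad. Sci. Fenn. Ser. A I} 372 (1965).

\bibitem{BM} A. Beurling, P. Malliavin, On Fourier transforms of measures with
compact support, \emph{Acta Math.} 107 (1962).

\bibitem{BD} J. Bourgain, S. Dyatlov, Spectral gaps without the pressure
condition, \emph{Ann. of Math.} 187 (2018).

\bibitem{DL} L. Davron, P. Lissy, Exact output tracking for the one-dimensional
heat equation and applications to the interpolation problem in Gevrey classes
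of order 2, arXiv:2511.07326.

\bibitem{DLM} L. Davron, P. Lissy, S. Marx, Control and stabilization of cascade
coupled systems: application to a 1-d heat and wave coupled system,
arXiv:2603.09829.

\bibitem{E} L. Ehrenpreis, Solution of some problems of division IV,
\emph{Amer. J. Math.} 82 (1960).

\bibitem{FR} H. O. Fattorini, D. L. Russell, Exact controllability theorems for
linear parabolic equations in one space dimension, \emph{Arch. Rational Mech.
Anal.} 43 (1971).

\bibitem{H65} L. H\"ormander, $L^2$ estimates and existence theorems for the
$\bar\partial$ operator, \emph{Acta Math.} 113 (1965).

\bibitem{H67} L. H\"ormander, Generators for some rings of analytic functions,
\emph{Bull. Amer. Math. Soc.} 73 (1967).

\bibitem{H83} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, Springer, 1983.

\bibitem{LPT} H. Lhachemi, C. Prieur, E. Tr\'elat, Controllability and
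stabilization of a wave-heat cascade system, arXiv:2506.10495; Controllability
of wave-heat and heat-wave cascades, arXiv:2601.18212.

\bibitem{MNH} J. Mashreghi, F. L. Nazarov, V. P. Havin, Beurling--Malliavin
multiplier theorem: the seventh proof, \emph{St. Petersburg Math. J.} 17 (2006).

\bibitem{P} A. Pazy, On the differentiability and compactness of semigroups of
linear operators, \emph{J. Math. Mech.} 17 (1968).

\bibitem{S} B. Shklyar, Exact null-controllability of interconnected abstract
evolution systems by scalar force motion, arXiv preprint, 2013.

\bibitem{Sk} H. Skoda, Application des techniques $L^2$ \`a la th\'eorie des
id\'eaux d'une alg\`ebre de fonctions holomorphes avec poids, \emph{Ann. Sci.
\'Ecole Norm. Sup.} 5 (1972).

\bibitem{TW} M. Tucsnak, G. Weiss, \emph{Observation and Control for Operator
Semigroups}, Birkh\"auser, 2009.

\end{thebibliography}

\end{document}
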